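# Sample Selection in Dyadic Panels with Three-Way Fixed Effects: Minimax Rates and Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a two-period dyadic regression whose outcome is observed only for linked pairs. The outcome and link equations both contain pair fixed effects and node-by-time fixed effects, and no error distribution is specified. Let $n$ be the number of nodes, $m$ the order of the average degree, and $k\ge1$ the smoothness of the reduced form. We show that the minimax rate for the slopes of either equation is
$$(nm)^{-k/(2k+1)}+m^{-k^2/(2k+1)},$$
up to logarithmic factors in the second term. The first term would remain if the node effects were known. The second is their cost, and no bias correction removes it. The node effects therefore leave the rate unchanged when $m^{k-1}$ exceeds $n$, and only then, up to logarithms. Our estimator requires no assumption on a first step and covers sparse networks. Above the threshold it yields uniformly valid normal confidence intervals.

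**Keywords:** Dyadic Data, Sample Selection, Three-Way Fixed Effects, Incidental Parameters, Minimax Rates.

## 1. Introduction

Many pairs of countries do not trade, and whether they do is an economic decision (Helpman, Melitz and Rubinstein, 2008). A regression run on the positive flows thus uses a selected sample. The standard panel specification for such flows has an effect for each pair and a time-varying effect for each of its two members (Baier and Bergstrand, 2007; Weidner and Zylkin, 2021). The latter represent multilateral resistance (Anderson and van Wincoop, 2003). They depend on trade costs and cannot be treated as exogenous noise.

Can selection be corrected in this specification without a distributional assumption? The closest work is Sakamoto (2024), who adapts the estimator of Kyriazidou (1997) to dyads. His time-varying node shocks are random effects, and when they are non-degenerate they slow the estimator to the rate $n^{-1/2}$. He assumes a first-step estimator that converges faster than the second step, although he conjectures that the same shocks can limit the first step to $n^{-1/2}$. He leaves slower first steps and sparse networks open.

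This paper treats the node-by-time terms as fixed effects in both equations. Our first objective is to find how accurately the slopes can then be estimated. Theorems 1 and 2 give the rate stated in the abstract. In a dense network it is, up to logarithms when $k\le2$,
$$n^{-k\min(k,2)/(2k+1)}.$$
For $k>2$ this is the rate that Sakamoto obtains only in the degenerate case, and we attain it in the presence of additive node shocks. For $k<(1+\sqrt3)/2$, even $n^{-1/2}$ is impossible. At $k=1$, a slope shared by all the dyads can be estimated essentially no better than a single node effect.

Our second objective is inference. Theorem 3 gives a normal limit and a sandwich standard error whenever $m^{k-1}$ exceeds $n$ by a logarithmic factor. Both account for the estimation of the link equation.

The difficulty is that the selection effect cancels only where the link index is the same in both periods, and this location now depends on $n$ unknown parameters. It can be found to within roughly $\delta=m^{-k/(2k+1)}$. We show that an oscillation with wavelength below $\delta$ and amplitude near $\delta^k$ can conceal a change in the slopes. We then construct an estimator that removes every bias of larger order.

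Our model does not nest Sakamoto's. We need an excluded regressor with continuous pair-level variation, and the time-varying node heterogeneity must be additive. The tuning of our estimator depends on the smoothness class, and we make no claim about finite samples.

This paper relates to the literature on nonlinear models with several sets of fixed effects. Parametric models are handled by bias correction (Fernández-Val and Weidner, 2016; Hinz, Stammann and Wanner, 2019) or by conditioning in the logit case (Charbonneau, 2017; Dano, Honoré and Weidner, 2025). Gao (2020), Candelaria (2020) and Zeleneev (2020) study single networks with node heterogeneity. Gao and Niu (2026) derive identifying restrictions with time-invariant pair effects. Chiang and Rafi (2026) obtain a $\sqrt n$ normal limit for maximum score when node shocks are random effects. To our knowledge, neither a distribution-free estimator nor a lower bound was available with both unrestricted pair effects and node-by-time effects, even for the link equation alone.

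The paper also draws on work on higher-order bias correction. Our moment conditions are those of Manski (1987) and Kyriazidou (1997), smoothed as in Horowitz (1992). Higher-order expansions with sample splitting appear in Koltchinskii and Li (2023) and Bonhomme, Jochmans and Weidner (2024). Our pairing of fine bandwidths with coarse inputs is modeled on the truncated influence functions of Robins et al. (2008) and the multilevel Picard iteration of E et al. (2021). The lower bound combines moment matching (Lepski, Nemirovski and Spokoiny, 1999) with the second-moment method used for block models (Mossel, Neeman and Sly, 2015).

## 2. Model

### 2.1. Setup

There are $n$ nodes, $N=n(n-1)/2$ undirected dyads $e=ij$, and two periods. Directed graphs are covered in Section 4.1. The model is
$$Y^*_{et}=W_{et}'\beta+A_e+a_{it}+a_{jt}+\epsilon_{et},\tag{2.1}$$
$$d_{et}=\mathbf 1\{Z_{et}+W_{et}'\gamma+B_e+b_{it}+b_{jt}\ge\eta_{et}\}.\tag{2.2}$$
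We observe $W_{et}\in\mathbb R^p$, $Z_{et}\in\mathbb R$, $d_{et}$ and $Y_{et}=d_{et}Y^*_{et}$. The regressor $Z_{et}$ is excluded from (2.1), and its unit coefficient fixes the scale of (2.2). The parameter of interest is $\vartheta=(\gamma',\beta')'$.

We condition on all $W_{et}$, $a_{it}$ and $b_{it}$ and treat them as constants. They may be related to each other in any way.

**Assumption 1.**

1. The vectors $(Z_{e1},Z_{e2},A_e,B_e,\epsilon_{e1},\epsilon_{e2},\eta_{e1},\eta_{e2})$ are independent across $e$. Their distributions may differ.
2. Given $(Z_{e1},Z_{e2},A_e,B_e)$, the distribution of $((\epsilon_{e1},\eta_{e1}),(\epsilon_{e2},\eta_{e2}))$ is invariant to exchanging the periods.

Part (2) is Kyriazidou's condition. It restricts only the pair-level errors.

### 2.2. Identification

Let $\Delta$ denote period 1 minus period 2. Write
$$V_e=\Delta Z_e,\quad X_e=\Delta W_e,\quad D_e=\Delta d_e,\quad \bar d_e=d_{e1}d_{e2},\quad a_i=a_{i1}-a_{i2},\quad b_i=b_{i1}-b_{i2},$$
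and define $z_e^*=(x_e^*,y_e^*)$ by
$$x_e^*=-(X_e'\gamma+b_i+b_j),\qquad y_e^*=X_e'\beta+a_i+a_j.$$
The link index is the same in both periods when $V_e=x_e^*$.

**Proposition 1.** *Under Assumption 1, $(V_e-x_e^*)E[D_e\mid V_e]\ge0$. Wherever $E[\bar d_e\Delta\epsilon_e^2\mid V_e]$ is finite,*
$$\big(E[\bar d_e(\Delta Y_e-y_e^*)\mid V_e]\big)^2\le E[\bar d_e\Delta\epsilon_e^2\mid V_e]\;\big|E[D_e\mid V_e]\big|.$$

Under continuity, $D_e$ and $\bar d_e(y_e^*-\Delta Y_e)$ thus both have conditional mean zero at $V_e=x_e^*$. We estimate the array $z^*$ from these two restrictions and read off its slopes.

### 2.3. Estimation

For arrays indexed by dyads, let $\langle w,z\rangle=N^{-1}\sum_ew_e'z_e$, $\|z\|^2=\langle z,z\rangle$ and $\|z\|_\infty=\max_e|z_e|$. Products of arrays are taken dyad by dyad.

Let $\mathcal L$ be the space of arrays $X_{ij}'\theta+\alpha_i+\alpha_j$, and let $\Pi$ be the orthogonal projection on $\mathcal L$. On pairs of arrays, $\Pi$ acts componentwise. For $z=(x,y)\in\mathcal L^2$, let $\vartheta(z)$ stack the slopes of $-x$ and $y$, so that $\vartheta(z^*)=\vartheta$.

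The tuning uses the constants $k,M,C_0$ and the sparsity level $\rho=m/n$ of Section 3.1. Put
$$\ell=\lceil k\rceil-1,\quad R=3M+1,\quad g_0=\Big(\frac{\log n}{m}\Big)^{1/(2k+1)},\quad \delta=g_0^k,\quad g_u=2^{-u}g_0,\quad \Lambda=\log(1/g_0).$$
Choose a bandwidth $h\in\{g_0,g_1,\dots\}$ with $h\ge\delta$. Let $K$ be an infinitely differentiable kernel supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,\ell$. The smoothed moment function is
$$S_{e,g}(x,y)=\frac1{\rho g}K\Big(\frac{V_e-x}{g}\Big)\begin{pmatrix}D_e\\ \bar d_e(y-\Delta Y_e)\end{pmatrix}.$$

Assign the dyads independently and uniformly to $Q=5+\sum_{j=0}^{\lfloor k\rfloor}(\ell+1)^j$ folds. The weight of a fold is the array $\omega_e=Q\mathbf 1\{e\text{ is in the fold}\}$.

**Step 1: pilot.** Let $\mathcal B\subset\mathcal L$ be the convex set of arrays with all coefficients in $[-M,M]$. Given scalar functions $s_e$, the following routine uses two unused folds.

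(a) Assign the dyads of the first fold independently and uniformly to $T=\lceil4C_0^2\log n\rceil$ batches, with weights $\omega_e=QT\mathbf 1\{e\text{ is in the batch}\}$. Starting from $\xi=0$, update once per batch:
$$\xi\leftarrow\operatorname{Proj}_{\mathcal B}\big[\xi-(2C_0)^{-1}\Pi(\omega\,s(\xi))\big].$$

(b) Write the result as $X_{ij}'\check\theta+\check\alpha_i+\check\alpha_j$. With the weight of the second fold, simultaneously replace each $\check\alpha_i$ by a minimizer of
$$\Big|\sum_{j\ne i}\omega_{ij}s_{ij}(X_{ij}'\check\theta+\alpha+\check\alpha_j)\Big|\quad\text{over }\alpha\in n^{-1}\mathbb Z\cap[-M,M].$$

Apply the routine to the first component of $S_{e,g_0}(\cdot,0)$ to obtain $\tilde x$. Then apply it to the second component of $S_{e,g_0}(\tilde x_e,\cdot)$ to obtain $\tilde y$. Set $\tilde z=(\tilde x,\tilde y)$. If $k=1$, the output is $\vartheta(\tilde z)$ and Steps 2 and 3 are skipped.

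**Step 2: Jacobian.** For a scalar array $w$, let $\|w\|_\Pi$ be the spectral norm of $\Pi\operatorname{diag}(w)\Pi$. For an array of $2\times2$ matrices, take the maximum over the entries. Let $\mathcal J$ be the set of arrays of lower-triangular matrices with diagonal entries in $[1/C_0,C_0]$ and remaining entry in $[-RC_0,RC_0]$.

With the fifth fold, put $\tilde J_e=\omega_e\nabla S_{e,g_0}(\tilde z_e)$. Choose $\hat J\in\mathcal J$ to minimize the $\|\cdot\|_\Pi$ distance to $\tilde J$, separately for each entry. For $J\in\mathcal J$, let $H_Jw$ be the solution $z\in\mathcal L^2$ of $\Pi(Jz)=\Pi w$. Write $\hat H=H_{\hat J}$.

**Step 3: multilevel correction.** For $\mathbf z=(z^0,\dots,z^\ell)$ with $z^r=(x^r,y^r)\in\mathcal L^2$, define
$$\hat P_{e,g}(\mathbf z)=\sum_{l=0}^{\ell}\frac{x_e^1\cdots x_e^l}{l!}\,\partial_x^lS_{e,g}(\tilde x_e,\tilde y_e+y_e^0).$$
This is a Taylor expansion around the pilot in which every factor has its own argument. Put $\hat P^0=\hat P_{g_0}$ and $\hat P^u=\hat P_{g_u}-\hat P_{g_{u-1}}$ for $u\ge1$.

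Index the remaining folds by the words $\nu$ of length at most $\lfloor k\rfloor$ in the letters $0,\dots,\ell$, and denote their weights by $\omega^\nu$. Set $\hat z_\nu(g)=0$ if $g>g_0$. Otherwise set
$$\hat z_\nu(g)=(x_0^1,y_0^0)-\hat H\sum_{u:\,g_u\ge g}\omega^\nu\hat P^u(\mathbf z_u),\tag{2.3}$$
where the components of $\mathbf z_u$ are
$$z_u^r=(x_u^r,y_u^r)=\hat z_{\nu r}(g^{[u]}),\qquad g^{[u]}=g\,(\Lambda g_u^{k-1})^{-1/k}.$$
The output is $\vartheta(\tilde z+\hat z_\emptyset(h))$.

Each recursive call multiplies $g$ by at least $(\Lambda g_0^{k-1})^{-1/k}$. Since $h\ge g_0^k$, for large $n$ the argument exceeds $g_0$ at depth $\lfloor k\rfloor+1$. The available folds therefore suffice.

Our estimator $\hat\vartheta_n$ is the average of the outputs over the $Q$ cyclic relabelings of the folds. Computing it involves only linear systems, convex programs and one-dimensional grid searches.

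Equation (2.3) is a Newton step split across bandwidths. An ordinary Newton step at bandwidth $h$ would use node-level derivatives with noise of order $(mh^3)^{-1/2}$, which can diverge. The increment $\hat P^u$ has an expected derivative of order only $g_u^{k-1}$. It can therefore be evaluated at an input with more bias and less noise.

## 3. Asymptotic Analysis

### 3.1. Regularity Conditions

Fix $k,M,C_0\ge1$. Let $\rho=\rho_n\in(0,1]$ and $m=n\rho$. We assume throughout that $m/\log n\to\infty$.

**Assumption 2.**

1. The absolute values of the coordinates of $X_e$ sum to at most one. All $a_i$, $b_i$ and coordinates of $\vartheta$ lie in $[-M,M]$.
2. $N^{-1}\sum_{i<j}(X_{ij}'\theta+\alpha_i+\alpha_j)^2\ge|\theta|^2/C_0$ for all $\theta$ and $\alpha$.

Part (2) says that the node effects do not absorb the regressors.

**Assumption 3.** Each $V_e$ has a density $p_e$ on $[-R,R]$. Define
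$$(f_e,q_e,\psi_e)(v)=\rho^{-1}p_e(v)\,E[(D_e,\bar d_e,\bar d_e\Delta Y_e)\mid V_e=v].$$
The following hold on $[-R,R]$ for every $e$.

1. $p_e(v)E[D_e^2+\bar d_e\exp(|\Delta\epsilon_e|/C_0)\mid V_e=v]\le C_0\rho$.
2. The derivatives of $f_e,q_e,\psi_e$ of orders $0,\dots,\ell$ are bounded by $C_0$. Those of order $\ell$ are $(k-\ell)$-Hölder with constant $C_0$.
3. $(v-x_e^*)f_e(v)\ge(v-x_e^*)^2/C_0$ and $q_e(x_e^*)\ge1/C_0$.
4. $p_e(v)E[D_e^2\mid V_e=v]\ge\rho/C_0$ and $p_e(v)E[\bar d_e\Delta\epsilon_e^2\mid V_e=v]\ge\rho/C_0$.

Each node then has, in expectation, of order $m$ switching links and $m$ persistent links with $|V_e|\le R$. Sparse examples are obtained from dense ones by replacing each $B_e$ with $-\infty$ independently with probability $1-\rho$. Part (3) makes the sign restriction of Proposition 1 quantitative. Part (4) is used only for studentization.

The functions $f_e,q_e,\psi_e$ may be unrelated across dyads. Our $k$ plays the role of $k+1$ in Sakamoto (2024), whose smoothing bias has order $h^{k+1}$.

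For given regressors $(W_{et})$, let $\mathcal M_n$ be the set of data-generating processes that satisfy Assumptions 1–3. The constants $c,C>0$ depend only on $k,M,C_0,p$ and $K$, and all bounds are for large $n$.

### 3.2. Minimax Rate

Recall that $\delta=(\log n/m)^{k/(2k+1)}$.

**Theorem 1.** *We have*
$$\sup_{\mathcal M_n}E\min\{1,|\hat\vartheta_n-\vartheta|\}\le C\{h^k+(nmh)^{-1/2}\}.$$
*If $h$ is the smallest $g_u$ with $g_u\ge\max\{\delta,(nm)^{-1/(2k+1)}\}$, the right side is at most*
$$C\{(nm)^{-k/(2k+1)}+\delta^k\}.$$

**Theorem 2.** *Suppose that $C_0$ exceeds a constant depending only on $k$ and $M$, and that the regressors satisfy Assumption 2. Every estimator $\tilde\beta$ satisfies*
$$\sup_{\mathcal M_n}E\min\{1,|\tilde\beta-\beta|\}\ge c\{(nm)^{-k/(2k+1)}+(\delta/\log n)^k\},$$
*even if $\gamma$ and all $a_i$ are known to be zero. The same lower bound over $\mathcal M_n$ holds for estimators of $\gamma$. The first term remains a lower bound if all node effects are known to be zero.*

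The first term is the smoothed maximum score rate for $nm$ independent observations (Horowitz, 1993). We call it the oracle rate. It is the exact minimax rate if
$$m^{k-1}\ge n(\log n)^k,$$
and it is unattainable if
$$m^{k-1}=o\big(n/(\log n)^{k+1}\big).$$
For example, with $k=3$ the critical average degree is $\sqrt n$, up to logarithms. In every regime the two bounds differ by at most a factor $C(\log n)^k$.

Theorem 2 also shows that the obstacle is the node effects of the link equation. Even a perfect first-step estimator of $\gamma$ leaves the lower bound for $\beta$ intact.

### 3.3. Asymptotic Normality and Variance Estimation

Fix a unit vector $\mathbf c\in\mathbb R^{2p}$. Let $w_{\mathbf c}\in\mathcal L^2$ satisfy $\langle w_{\mathbf c},z\rangle=\mathbf c'\vartheta(z)$ on $\mathcal L^2$. Put $\hat\Gamma=\hat H^*w_{\mathbf c}$, where $\hat H^*$ is the adjoint of $\hat H$. Let $\widehat{se}^2$ be the average over the $Q$ relabelings of
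$$N^{-2}\sum_e\omega_e^\emptyset\big(\hat\Gamma_e'S_{e,h}(\tilde z_e)\big)^2.$$

**Theorem 3.** *Let $k>1$, $h/\delta\to\infty$ and $nmh^{2k+1}\to0$. Along every sequence of processes in $\mathcal M_n$,*
$$\mathbf c'(\hat\vartheta_n-\vartheta)/\widehat{se}\to_d\mathcal N(0,1),$$
*and $c\le\sqrt{nmh}\,\widehat{se}\le C$ with probability tending to one.*

Such bandwidths exist whenever $m^{k-1}/(n\log^kn)\to\infty$, which includes dense networks for every $k>2$. The usual normal interval then has asymptotically exact coverage, uniformly over $\mathcal M_n$. Its length can be made to exceed the oracle rate by an arbitrarily slowly growing factor.

## 4. Extension

### 4.1. Directed Graphs

Let $e$ range over ordered pairs $i\ne j$, with Assumption 1 imposed across ordered pairs. Let each equation have separate sender-time and receiver-time effects. Then $\mathcal L$ consists of the arrays $X_{ij}'\theta+\alpha_i+\tilde\alpha_j$. In Assumption 2 and in $\mathcal B$, use the normalization $\sum\alpha_i=\sum\tilde\alpha_i$. It gives
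$$\sum_{i\ne j}(\alpha_i+\tilde\alpha_j)^2\ge(n-2)\sum_i(\alpha_i^2+\tilde\alpha_i^2).$$
This inequality replaces the identity in the proof of Lemma 1. The remaining arguments apply with senders and receivers counted as $2n$ nodes, each in $n-1$ dyads. Theorems 1–3 therefore hold for the three-way gravity specification.

### 4.2. Link Formation Alone

The estimator of $\gamma$ never uses outcomes, because $\hat J$ is triangular and is fitted entry by entry. Restricted to first components, the proofs of Theorems 1 and 3 use only independence, Assumption 2 and the conditions on $D_e$ and $f_e$. The lower bound survives discarding the outcomes. The three theorems thus also hold for Manski's (1987) binary panel model with three-way fixed effects.

## 5. Conclusion

Selection bias in a dyadic panel can be corrected without distributional assumptions while keeping pair and node-by-time fixed effects in both equations. The cost of the node effects is $m^{-k^2/(2k+1)}$, up to logarithms. When this is small relative to the oracle rate, normal inference is available. We have not determined the exact logarithmic factor below the threshold or addressed adaptation to unknown $k$.

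## References

Anderson, J. E. and E. van Wincoop (2003): "Gravity with Gravitas," *American Economic Review*, 93, 170–192.

Baier, S. L. and J. H. Bergstrand (2007): "Do Free Trade Agreements Actually Increase Members' International Trade?" *Journal of International Economics*, 71, 72–95.

Bonhomme, S., K. Jochmans and M. Weidner (2024): "A Neyman-Orthogonalization Approach to the Incidental Parameter Problem in Likelihood Models," arXiv:2412.10304.

Candelaria, L. E. (2020): "A Semiparametric Network Formation Model with Unobserved Linear Heterogeneity," working paper.

Charbonneau, K. B. (2017): "Multiple Fixed Effects in Binary Response Panel Data Models," *Econometrics Journal*, 20, S1–S13.

Chiang, H. D. and A. Rafi (2026): "Maximum Score and Non-Smooth M-Estimators with Multiway Dependence," arXiv:2604.10232.

Dano, K., B. E. Honoré and M. Weidner (2025): "Binary Choice Logit Models with General Fixed Effects for Panel and Network Data," arXiv:2508.11556.

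E, W., M. Hutzenthaler, A. Jentzen and T. Kruse (2021): "Multilevel Picard Iterations for Solving Smooth Semilinear Parabolic Heat Equations," *Partial Differential Equations and Applications*, 2.

Fernández-Val, I. and M. Weidner (2016): "Individual and Time Effects in Nonlinear Panel Models with Large N, T," *Journal of Econometrics*, 192, 291–312.

Gao, W. Y. (2020): "Nonparametric Identification in Index Models of Link Formation," *Journal of Econometrics*, 215, 399–413.

Gao, W. Y. and Y. Niu (2026): "Identification in Dynamic Dyadic Network Formation Models with Fixed Effects," arXiv:2604.07488.

Helpman, E., M. Melitz and Y. Rubinstein (2008): "Estimating Trade Flows: Trading Partners and Trading Volumes," *Quarterly Journal of Economics*, 123, 441–487.

Hinz, J., A. Stammann and J. Wanner (2019): "Persistent Zeros: The Extensive Margin of Trade," Kiel Working Paper 2139.

Horowitz, J. L. (1992): "A Smoothed Maximum Score Estimator for the Binary Response Model," *Econometrica*, 60, 505–531.

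Horowitz, J. L. (1993): "Optimal Rates of Convergence of Parameter Estimators in the Binary Response Model with Weak Distributional Assumptions," *Econometric Theory*, 9, 1–18.

Koltchinskii, V. and M. Li (2023): "Functional Estimation in High-Dimensional and Infinite-Dimensional Models," preprint.

Kyriazidou, E. (1997): "Estimation of a Panel Data Sample Selection Model," *Econometrica*, 65, 1335–1364.

Lepski, O., A. Nemirovski and V. Spokoiny (1999): "On Estimation of the $L_r$ Norm of a Regression Function," *Probability Theory and Related Fields*, 113, 221–253.

Manski, C. F. (1987): "Semiparametric Analysis of Random Effects Linear Models from Binary Panel Data," *Econometrica*, 55, 357–362.

Mossel, E., J. Neeman and A. Sly (2015): "Reconstruction and Estimation in the Planted Partition Model," *Probability Theory and Related Fields*, 162, 431–461.

Robins, J., L. Li, E. Tchetgen and A. van der Vaart (2008): "Higher Order Influence Functions and Minimax Estimation of Nonlinear Functionals," *IMS Collections*, 2, 335–421.

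Sakamoto, K. (2024): "Dyadic Regression with Sample Selection," arXiv:2405.17787.

Tropp, J. A. (2012): "User-Friendly Tail Bounds for Sums of Random Matrices," *Foundations of Computational Mathematics*, 12, 389–434.

Weidner, M. and T. Zylkin (2021): "Bias and Consistency in Three-Way Gravity Models," *Journal of International Economics*, 132, 103513.

Zeleneev, A. (2020): "Identification and Estimation of Network Models with Nonparametric Unobserved Heterogeneity," working paper, revised as arXiv:2602.06885.

## Appendix A. Proofs

### Proof of Theorem 1

Let $F_e(x,y)=(f_e(x),\,q_e(x)y-\psi_e(x))'$. By Assumption 3(3) and continuity, $f_e(x_e^*)=0$. Proposition 1 and Assumption 3(1) give $(\psi_e-q_ey_e^*)^2\le C|f_e|$ almost everywhere, and hence everywhere on $[-R,R]$. Thus
$$F_e(z_e^*)=0.$$
For $k>1$, put $J_e^*=\nabla F_e(z_e^*)$. Assumption 3 implies $J^*\in\mathcal J$. We use five lemmas, which are proved at the end of the appendix.

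**Lemma 1.**

1. *If $x_{ij}=X_{ij}'\theta+\alpha_i+\alpha_j$, then $|\theta|^2+n^{-1}\sum_i\alpha_i^2\le C\|x\|^2$. Also, $\Pi_{ee}\le C/n$.*
2. *For $J\in\mathcal J$, the map $H_J$ is well defined. It and its adjoint have operator norm at most $C$ for both $\|\cdot\|$ and $\|\cdot\|_\infty$.*
3. *$1\le\|w_{\mathbf c}\|\le\|w_{\mathbf c}\|_\infty\le C$.*

**Lemma 2.** *For $|x|,|y|\le3M$, $g\le g_0$, $0\le l\le\ell$ and integers $r\ge2$,*
$$E\,\partial_x^lS_{e,g}(x,y)=\partial_x^lF_e(x,y)+O(g^{k-l}),\qquad E|\partial_x^lS_{e,g}(x,y)|^r\le r!\,C^r(\rho g)^{1-r}g^{-lr}.$$
*The same bounds hold with $\partial_y\partial_x^l$ in place of $\partial_x^l$.*

**Lemma 3.** *Let $\zeta_e$ be independent scalars with $E|\zeta_e|^r\le r!\,\mathsf v\,\mathsf s^{r-2}$ for all integers $r\ge2$. With probability at least $1-n^{-2}$,*
$$\|\zeta-E\zeta\|_\Pi\le C\big(\sqrt{\mathsf v\log n/n}+\mathsf s\log n/n\big).$$

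**Lemma 4.** *With probability at least $1-C(\log n)^3/n$, we have $\|\tilde z-z^*\|_\infty\le C\delta$ and, if $k>1$,*
$$\|\hat J-J^*\|_\Pi+\|\omega J^*-J^*\|_\Pi\le Cg_0^{k-1}\quad\text{for every fold weight }\omega.$$

**Lemma 5.** *Let $k>1$. Condition on the fold and batch assignments and on the data used in Steps 1 and 2, and suppose that the event in Lemma 4 occurs. Put $z^\circ=z^*-\tilde z$ and $\kappa=\delta/h$. For every $(\nu,g)$ visited by the recursion, the mean $\mu=E\hat z_\nu(g)$ and every nonrandom $w$ satisfy*
$$\|\mu\|_\infty\le C\delta,\qquad\|\mu-z^\circ\|\le Cg^k,\qquad\operatorname{Var}\langle w,\hat z_\nu(g)\rangle\le\frac{C\|w\|^2}{nmg}.\tag{A.1}$$
*If $g\le g_0$, let $U=\max\{u:g_u\ge g\}$ and $\tilde S_e=S_{e,g_U}(\tilde z_e)$. Then*
$$E\big\langle w,\ \hat z_\nu(g)-\mu+\hat H\omega^\nu(\tilde S-E\tilde S)\big\rangle^2\le C\big\{\kappa^2+(\Lambda g_0^{k-1})^{1/k}\big\}\frac{\|w\|^2}{nmg}.\tag{A.2}$$

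It suffices to bound the error for one labeling of the folds. If $k=1$, then $h=\delta$, and Lemma 1 bounds the error by $C\delta$ on the event in Lemma 4. If $k>1$, the error in direction $\mathbf c$ is $\langle w_{\mathbf c},\hat z_\emptyset(h)-z^\circ\rangle$. On the same event, (A.1) bounds its conditional second moment by $C\{h^{2k}+(nmh)^{-1}\}$.

The complement of the event contributes at most $C(\log n)^3/n$. This is negligible because
$$h^k+(nmh)^{-1/2}\ge(nm)^{-k/(2k+1)}\ge n^{-2k/(2k+1)}.$$
The second statement follows by substituting for $h$. ∎

### Proof of Theorem 2

In this proof and in Lemmas 6 and 7, constants depend only on $k$ and $M$. The constant $c$ is small, and $C$ does not depend on it.

**Step 1: two hypotheses.** We use one construction with two settings of its parameters:

- (I) $L=0$ and $g=\tau=(nm)^{-1/(2k+1)}$;
- (II) $L=\lceil\log n\rceil$, $g=g_0$ and $\tau=c\delta/L$.

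In both, $L\tau\le cg^k$ and $\tau\le g\le1$. Put $\beta_0=c\tau^k$.

Set $a_i=0$. Draw $b_i/\tau$ independently from the Binomial$(L,1/2)$ distribution, and let $\sigma_i=(-1)^{b_i/\tau}$. For a fixed $\iota\in\{0,1\}$, consider
$$\mathrm H_0:\ \beta=\gamma=0,\qquad\mathrm H_1:\ \beta=(\beta_0,0,\dots,0)',\quad\gamma=\iota\beta.$$

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals one on $[-1/2,1/2]$ and vanishes outside $[-1,1]$. With $X_{e,1}$ the first coordinate of $X_e$, define
$$\varphi_e(v)=\beta_0X_{e,1}\,\chi(v/g)\cos\big(\pi(v+\iota\beta_0X_{e,1})/\tau\big).$$
This function does not depend on $b$. Let $\varsigma_e=\sigma_i\sigma_j$ under $\mathrm H_1$. Under $\mathrm H_0$, let the $\varsigma_e$ be independent uniform signs that form part of the pair-level noise.

Let $Z_{e2}=0$ and let $Z_{e1}=V_e$ be uniform on $[-R,R]$. Independently of $V_e$, dyad $ij$ has no link in either period with probability $1-\rho$. Otherwise it has one of four types, each with probability $\rho/4$.

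| Type | Links | Distribution given $V_e=v$ and $\varsigma_e$ |
|---|---|---|
| $i$ | exactly one | $E D_e=\{v+3b_i\chi(v/g)\}/(2R)$ |
| $j$ | exactly one | $E D_e=\{v+3b_j\chi(v/g)\}/(2R)$ |
| link | exactly one | $E D_e=\{v+3\iota\varsigma_e\varphi_e(v)\}/(2R)$ |
| outcome | both | $\Delta Y_e\sim\mathcal N(\varsigma_e\varphi_e(v),1)$ |

Given $b$, the dyads are independent. We call $(V_e,d_{e1},d_{e2},\bar d_e\Delta Y_e)_e$ the reduced data.

**Lemma 6.** *For each hypothesis and each $b$, this law of the reduced data is generated by a process in $\mathcal M_n$. In that process the $A_e$ may be independent of everything else, with any distribution.*

**Lemma 7.** *After averaging over $b$, the laws of the reduced data under $\mathrm H_0$ and $\mathrm H_1$ are within total variation distance $1/4$, in both (I) and (II).*

**Step 2: outcome levels.** The full data consist of the reduced data and the first observed outcome of each linked dyad. That outcome equals $A_e+\xi_e$, where $E|\xi_e|<\infty$ and $A_e$ is independent of $\xi_e$ and the reduced data. Take $A_e\sim\mathcal N(0,\Omega^2)$. Replacing these outcomes by the $A_e$ changes the law of the data by at most $\sum_eE|\xi_e|/\Omega$ in total variation. For $\Omega=\Omega_n$ large enough, the two laws of the full data are therefore within distance $1/2$.

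**Step 3: conclusion.** At any estimate, the losses under the two hypotheses sum to at least $\beta_0$. The two average risks thus sum to at least $\beta_0/2$, and the maximal risk is at least $\beta_0/4$.

Setting (I), in which all node effects vanish, gives the first term of the bound. Setting (II) gives the second. Take $\iota=0$ for the statement about $\beta$ and $\iota=1$ for the statement about $\gamma$. ∎

### Proof of Theorem 3

Put $s_n=(nmh)^{-1/2}$, $S_e^*=S_{e,h}(z_e^*)$ and $\Gamma=H_{J^*}^*w_{\mathbf c}$. Fix a labeling and condition as in Lemma 5. We have $\kappa\to0$, $\Lambda g_0^{k-1}\to0$ and $h^k=o(s_n)$. By (A.1) and (A.2), the error in direction $\mathbf c$ is
$$-\langle\omega^\emptyset\hat\Gamma,\tilde S-E\tilde S\rangle+o_p(s_n).$$

Since $\hat\Gamma-\Gamma=\hat H^*((J^*-\hat J)'\Gamma)$, Lemmas 1 and 4 give $\|\hat\Gamma-\Gamma\|\le Cg_0^{k-1}$. Integrate $\nabla S_{e,h}$ along the segment from $z_e^*$ to $\tilde z_e$. For $e$ in fold $\emptyset$, Lemma 2 then gives $E|\tilde S_e-S_e^*|^2\le C\kappa^2/(\rho h)$. Hence
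$$N^{-2}\sum_e\omega_e^\emptyset\,E(\hat\Gamma_e'\tilde S_e-\Gamma_e'S_e^*)^2=o(s_n^2).\tag{A.3}$$
By independence across dyads, we may replace $(\hat\Gamma,\tilde S)$ by $(\Gamma,S^*)$ in the expansion. The weights $\omega^\emptyset$ average to one over the relabelings, so
$$\mathbf c'(\hat\vartheta_n-\vartheta)=-N^{-1}\sum_e\Gamma_e'(S_e^*-ES_e^*)+o_p(s_n).$$

The array $\Gamma$ is nonrandom and bounded. It satisfies $\|\Gamma\|\ge c$, because $\Pi((J^*)'\Gamma)=w_{\mathbf c}$. Since $D_e\bar d_e=0$, the matrix $ES_e^*S_e^{*\prime}$ is diagonal. Assumption 3(1) and (4) place its diagonal entries between $c/(\rho h)$ and $C/(\rho h)$. Also, $|ES_e^*|\le Ch^k$. The variance $se^2$ of the leading sum therefore lies between $cs_n^2$ and $Cs_n^2$.

Lemma 2 gives
$$se^{-4}N^{-4}\sum_eE(\Gamma_e'S_e^*)^4\le\frac{C}{nmh}\to0,$$
because $mh\ge m\delta\to\infty$. This is Lyapunov's condition. By Chebyshev's inequality, it also gives $se^{-2}N^{-2}\sum_e(\Gamma_e'S_e^*)^2\to_p1$. Together with (A.3) and the triangle inequality, this yields $\widehat{se}/se\to_p1$. ∎

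### Proof of Proposition 1

Condition on $(Z_{e1},Z_{e2},A_e,B_e)$ and write $d_{et}=\mathbf 1\{\eta_{et}\le\bar\eta_t\}$. Suppose $V_e\ge x_e^*$, so that $\bar\eta_1\ge\bar\eta_2$. The other case is symmetric.

Let $I_e=\mathbf 1\{\bar\eta_2<\eta_{e1}\le\bar\eta_1\}$. Since $\eta_{e1}$ and $\eta_{e2}$ have the same conditional law, $D_e$ and $I_e$ have the same conditional mean. This proves the first claim.

Next,
$$\bar d_e=\mathbf 1\{\max(\eta_{e1},\eta_{e2})\le\bar\eta_2\}+\bar d_eI_e.$$
The first indicator is symmetric in the periods, so its product with $\Delta\epsilon_e$ has conditional mean zero. Hence $E[\bar d_e(\Delta Y_e-y_e^*)\mid V_e]=E[\bar d_eI_e\Delta\epsilon_e\mid V_e]$. The Cauchy–Schwarz inequality gives the second claim. ∎

### Proofs of Lemmas

#### Proof of Lemma 1

(1) Assumption 2 gives $|\theta|\le C\|x\|$, so the array $(\alpha_i+\alpha_j)$ also has norm at most $C\|x\|$. The first claim follows from
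$$\sum_{i<j}(\alpha_i+\alpha_j)^2=(n-2)\sum_i\alpha_i^2+\Big(\sum_i\alpha_i\Big)^2.$$
It implies $x_e^2\le Cn\|x\|^2$ on $\mathcal L$. Thus $\Pi_{ee}=\sup_{x\in\mathcal L\setminus\{0\}}x_e^2/(N\|x\|^2)\le C/n$.

(2) Consider scalar weights $c_e\in[1/C_0,C_0]$. The map $x\mapsto\Pi(cx)$ is symmetric on $\mathcal L$, with eigenvalues at least $1/C_0$. So $\Pi(cx)=\Pi w$ has a unique solution in $\mathcal L$, and $\|x\|\le C_0\|\Pi w\|$.

The indicator of the dyads containing $i$ belongs to $\mathcal L$. Testing against it gives $\sum_jc_{ij}x_{ij}=\sum_jw_{ij}$, and hence
$$|\alpha_i|\le C\Big(\|w\|_\infty+|\theta|+n^{-1}\sum_j|\alpha_j|\Big)\le C(\|w\|_\infty+\|x\|).\tag{A.4}$$
Thus $\|x\|_\infty\le C\|w\|_\infty$. A triangular system is solved by applying the scalar case twice. The adjoint of $H_J$ solves the triangular system with $J_e'$ in place of $J_e$.

(3) Part (1) gives $\|w_{\mathbf c}\|\le C$. Each component of $w_{\mathbf c}$ is orthogonal to the node indicators, so the argument for (A.4), with $c_e=1$ and $w=0$, bounds $\|w_{\mathbf c}\|_\infty$. For the lower bound, take the $z\in\mathcal L^2$ with $\vartheta(z)=\mathbf c$ and zero node coefficients. It has $\|z\|\le1$ and $\langle w_{\mathbf c},z\rangle=1$. ∎

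#### Proof of Lemma 2

We have $E\,\partial_x^lS_{e,g}(x,y)=\int K(t)\,\partial_x^lF_e(x+gt,y)\,dt$. A Taylor expansion of order $\ell-l$ and the vanishing moments of $K$ give the first bound.

The kernel factor of $\partial_x^lS_{e,g}$ is at most $C\rho^{-1}g^{-l-1}\mathbf 1\{|V_e-x|\le g\}$ in absolute value. By Assumption 3(1), the $r$th moment of the other factor, restricted to this event, is at most $r!\,C^r\rho g$. This gives the second bound.

Finally, $S_{e,g}$ and $F_e$ are affine in $y$. Their $y$-derivatives are the differences of their values at $y=1$ and $y=0$. ∎

#### Proof of Lemma 3

We use Theorem 6.2 of Tropp (2012). Let $G_e$ be independent, centered, symmetric $N\times N$ matrices with $EG_e^r\preceq\frac{r!}{2}B^{r-2}\Sigma_e$ for all $r\ge2$. Then
$$\Pr\Big(\lambda_{\max}\Big(\sum_eG_e\Big)\ge t\Big)\le N\exp\Big(-\frac{t^2}{2\lambda_{\max}(\sum_e\Sigma_e)+2Bt}\Big).$$

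Let $\pi_e$ be column $e$ of $\Pi$, and take $G_e=\pm(\zeta_e-E\zeta_e)\pi_e\pi_e'$. Since $|\pi_e|^2=\Pi_{ee}\le C/n$, the condition holds with $B=C\mathsf s/n$ and $\Sigma_e=C\mathsf v\,\pi_e\pi_e'/n$. The claim follows from $\sum_e\pi_e\pi_e'=\Pi$. ∎

#### Proof of Lemma 4

**Step 1: the assignment.** By Lemma 3, with probability at least $1-C/n$, every fold or batch weight satisfies
$$\tfrac12\|x\|^2\le\langle\omega x,x\rangle\le\tfrac32\|x\|^2\quad\text{for }x\in\mathcal L.\tag{A.5}$$
If $k>1$, we may also require that every fold weight satisfy $\|\omega J^*-J^*\|_\Pi\le C\sqrt{\log n/n}\le Cg_0^{k-1}$. Condition on such an assignment. Constant arrays belong to $\mathcal L$, so (A.5) and the Cauchy–Schwarz inequality give $\|\Pi(\omega w)\|\le\frac32\|w\|_\infty$.

**Step 2: the pilot.** Put $\mathsf v=(\rho g_0)^{-1}=n\delta^2/\log n$. Suppose that $\xi^*\in\mathcal B$ and that, for $|t|\le3M$ and $r\ge2$,
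$$Es_e(t)=c_e(t)(t-\xi_e^*)+O(\delta),\quad c_e(t)\in[1/C_0,C_0],\quad E|s_e(t)|^r\le r!\,C^r\mathsf v^{r-1}.\tag{A.6}$$
We show that the routine estimates $\xi^*$ to within $C\delta$ in $\|\cdot\|_\infty$.

Consider one update in part (a), conditionally on the earlier batches. Let $\zeta_e=\omega_e\{s_e(\xi_e)-Es_e(\xi_e)\}$. The quadratic form
$$\|\Pi\zeta\|^2=N^{-1}\sum_{e,e'}\Pi_{ee'}\zeta_e\zeta_{e'}$$
has mean at most $C\mathsf v(nN)^{-1}\sum_e\omega_e^2\le CT\mathsf v/n\le C\delta^2$. We have $\sum_{e,e'}\Pi_{ee'}^2\le n+p$, $\sum_e\Pi_{ee}^2\le C$ and $\mathsf v\le n$. The variance of the form is therefore at most
$$CT^4N^{-2}(n\mathsf v^2+\mathsf v^3)\le C\delta^4(\log n)^2/n.$$
By Chebyshev's inequality, $\|\Pi\zeta\|\le C\delta$ in all $T$ updates with probability at least $1-C(\log n)^3/n$.

By (A.5), the symmetric map $x\mapsto(2C_0)^{-1}\Pi(\omega c(\xi)x)$ on $\mathcal L$ has eigenvalues in $[(4C_0^2)^{-1},3/4]$. Projection on $\mathcal B$ does not increase the distance to $\xi^*$. Each update $\xi^+$ thus satisfies
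$$\|\xi^+-\xi^*\|\le\{1-(4C_0^2)^{-1}\}\|\xi-\xi^*\|+C\delta.$$
The final error is at most $3M/n+C\delta\le C\delta$. Let $(\theta^*,\alpha^*)$ be the coefficients of $\xi^*$. By Lemma 1,
$$|\check\theta-\theta^*|+n^{-1}\sum_j|\check\alpha_j-\alpha_j^*|\le C\delta.$$

Now condition on part (a) and divide the sum in part (b) by $n$. Its mean is $\bar c_i(\alpha)(\alpha-\alpha_i^*)+O(\delta)$. Here $\bar c_i(\alpha)\in[1/C,C]$, by (A.5) applied to the indicator of node $i$. By Bernstein's inequality, the deviation from the mean is at most
$$C\big(\sqrt{\mathsf v\log n/n}+\mathsf v\log n/n\big)\le C\delta$$
for all nodes and grid points, with probability at least $1-C/n$. Some grid point is within $1/n\le\delta$ of $\alpha_i^*$. The minimizer is therefore within $C\delta$ of $\alpha_i^*$, as required.

It remains to check (A.6). For $\xi^*=x^*$, it follows from Lemma 2 and Assumption 3, with $c_e(t)=f_e(t)/(t-x_e^*)$ for $t\ne x_e^*$. For $\xi^*=y^*$, condition on $\tilde x$ with $\|\tilde x-x^*\|_\infty\le C\delta$. Then (A.6) holds with $c_e(t)=q_e(x_e^*)$, because $q_e$ and $\psi_e$ are Lipschitz and $F_e(z_e^*)=0$.

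**Step 3: the Jacobian.** Let $k>1$ and condition on the pilot. We have
$$|\nabla F_e(\tilde z_e)-J_e^*|\le C\delta^{\min(1,k-1)}\le Cg_0^{k-1}.\tag{A.7}$$
Lemma 2 then gives $E\tilde J_e=\omega_eJ_e^*+O(g_0^{k-1})$. Apply Lemma 3 to each entry, with parameters $C/(\rho g_0^3)$ and $C/(\rho g_0^2)$. With probability at least $1-3n^{-2}$,
$$\|\tilde J-E\tilde J\|_\Pi\le C\Big(\sqrt{\frac{\log n}{mg_0^3}}+\frac{\log n}{mg_0^2}\Big)\le Cg_0^{k-1}.$$
Hence $\|\tilde J-J^*\|_\Pi\le Cg_0^{k-1}$. Since $J^*\in\mathcal J$, the definition of $\hat J$ gives $\|\hat J-J^*\|_\Pi\le2\|\tilde J-J^*\|_\Pi$. ∎

#### Proof of Lemma 5

We argue by induction, starting from the deepest calls. The depth is bounded, so constants may grow at each stage. Every visited $g$ is at least $h\ge\delta$. If $g>g_0$, then $\hat z_\nu(g)=0$ and $\|z^\circ\|\le C\delta\le Cg^k$, so (A.1) holds.

Let $g\le g_0$, write $\omega=\omega^\nu$, and assume (A.1) for all inputs $z_u^r$. Note that $g\le g_U<2g$ and $U+1\le C\Lambda$.

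**Step 1: population polynomials.** For nonrandom $\mathbf z$, let $P_{e,g}(\mathbf z)$ and $P_e^u(\mathbf z)$ be the expectations of $\hat P_{e,g}(\mathbf z)$ and $\hat P_e^u(\mathbf z)$ over the data of dyad $e$, holding $\tilde z$ fixed. Let $P_e^F$ be the polynomial obtained by putting $F_e$ in place of $S_{e,g}$. All three are combinations of the monomials $x^1\cdots x^l$ and $y^0x^1\cdots x^l$ with bounded coefficients. In particular, they are affine in each $z^r$.

By Lemma 2, the two coefficients with index $l$ in $P_{e,g_u}-P_e^F$ are $O(g_u^{k-l})$. Suppose that all arguments are $O(\delta)$ and that $u\le U$. Since $g_u\ge\delta$, this difference is $O(g_u^k)$ and its gradient is $O(g_u^{k-1})$.

By (A.7), the derivative of $P_e^F$ in $(x^1,y^0)$ is $J_e^*+O(g_0^{k-1})$. Its other partial derivatives are $O(\delta)$. At $\mathbf z^\circ=(z^\circ,\dots,z^\circ)$, Taylor's theorem gives $P_e^F(\mathbf z^\circ)=F_e(z_e^*)+O(\delta^k)=O(\delta^k)$. Therefore
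$$\sum_{u\le U}P_e^u(\mathbf z^\circ)=P_{e,g_U}(\mathbf z^\circ)=O(g^k),\tag{A.8}$$
$$\big|P_e^u(\mathbf z)-P_e^u(\mathbf z^\circ)-\mathbf 1\{u=0\}J_e^*\{(x_e^1,y_e^0)-z_e^\circ\}\big|\le Cg_u^{k-1}\sum_r|z_e^r-z_e^\circ|.\tag{A.9}$$

**Step 2: the mean.** The inputs $z_u^0,\dots,z_u^\ell$ use disjoint sets of folds, none of which contains fold $\nu$. They are independent of one another and of that fold. Write $\boldsymbol\mu_u=(\mu_u^0,\dots,\mu_u^\ell)$ for their means. Because the polynomials are affine in each argument,
$$E[\omega\hat P^u(\mathbf z_u)]=\omega P^u(\boldsymbol\mu_u).$$

Put $z^\dagger=E(x_0^1,y_0^0)-z^\circ\in\mathcal L^2$, so that $z^\dagger=\hat H\hat Jz^\dagger$. By (2.3), (A.8) and (A.9),
$$\mu-z^\circ=\hat H\big[(\hat J-\omega J^*)z^\dagger-\omega\mathcal R\big],\qquad|\mathcal R_e|\le Cg^k+C\sum_{u\le U}g_u^{k-1}\sum_r|\mu_{u,e}^r-z_e^\circ|.$$
The array in brackets is $O(\delta)$ in $\|\cdot\|_\infty$. Lemma 1 thus gives $\|\mu\|_\infty\le C\delta$.

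Since $\hat H=\hat H\Pi$, Lemma 4 gives $\|\hat H(\hat J-\omega J^*)z^\dagger\|\le Cg_0^{k-1}\|z^\dagger\|$. The induction hypothesis now yields
$$\|\mu-z^\circ\|\le Cg^k+C\sum_{u\le U}g_u^{k-1}(g^{[u]})^k=Cg^k\Big(1+\frac{U+1}{\Lambda}\Big)\le Cg^k.$$

**Step 3: the size of the inputs.** For $x\in\mathcal L$ we have $x_e=\langle N\pi_e,x\rangle$, and $\|N\pi_e\|^2=N\Pi_{ee}\le Cn$. The induction hypothesis therefore gives $E|z_{u,e}^r|^2\le C\{\delta^2+(mg^{[u]})^{-1}\}$. Using $m\delta^{2+1/k}=\log n$ and $1\le\Lambda\le\log n$,
$$mg^{[u]}g_u^2=m\Lambda^{-1/k}g\,g_u^{1+1/k}\ge m\Lambda^{-1/k}h^{2+1/k}\ge\kappa^{-2}.$$
Also $\delta\le\kappa g_u$. Hence
$$E|z_{u,e}^r|^2\le C\kappa^2g_u^2.\tag{A.10}$$
Let $e$ be in fold $\nu$. Applying independence, Lemma 2 and (A.10) to each nonconstant monomial gives
$$E|\hat P_e^u(\mathbf z_u)-\hat P_e^u(0)|^2\le C\kappa^2/(\rho g_u).\tag{A.11}$$

**Step 4: the variance.** Since $\sum_{u\le U}\hat P^u(0)=\tilde S$, the array in (A.2) equals $\mathcal R_1+\mathcal R_2$, where
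$$\mathcal R_1=-\hat H\omega\sum_{u\le U}\big\{(\hat P^u-P^u)(\mathbf z_u)-(\hat P^u-P^u)(0)\big\},$$
$$\mathcal R_2=(x_0^1,y_0^0)-E(x_0^1,y_0^0)-\hat H\omega\sum_{u\le U}\big\{P^u(\mathbf z_u)-P^u(\boldsymbol\mu_u)\big\}.$$
Put $\bar w=\omega\hat H^*w$, so that $\|\bar w\|\le C\|w\|$.

Given the inputs, the terms in braces in $\mathcal R_1$ are centered and independent across the dyads of fold $\nu$. By (A.11) and Minkowski's inequality,
$$(E\langle w,\mathcal R_1\rangle^2)^{1/2}\le C\kappa\|w\|\sum_{u\le U}(N\rho g_u)^{-1/2}\le\frac{C\kappa\|w\|}{\sqrt{nmg}}.$$

For $\mathcal R_2$, replace the arguments by their means one at a time. This gives
$$P_e^u(\mathbf z_u)-P_e^u(\boldsymbol\mu_u)=\sum_rG_e^{u,r}(z_{u,e}^r-\mu_{u,e}^r).$$
The array of matrices $G^{u,r}$ is independent of $z_u^r$, and $E|G_e^{u,r}|^2\le C$ by (A.10) and independence. Condition on $G^{u,r}$ and apply the induction hypothesis with the test array $(G^{u,r})'\bar w$:
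$$E\langle\bar w,G^{u,r}(z_u^r-\mu_u^r)\rangle^2\le\frac{C\|w\|^2}{nmg^{[u]}}.$$
The first difference in $\mathcal R_2$ obeys the same bound with $u=0$. Summing a geometric series,
$$(E\langle w,\mathcal R_2\rangle^2)^{1/2}\le\frac{C\|w\|}{\sqrt{nmg}}\sum_{u\le U}(\Lambda g_u^{k-1})^{1/(2k)}\le\frac{C\|w\|}{\sqrt{nmg}}(\Lambda g_0^{k-1})^{1/(2k)}.$$

This proves (A.2). Lemma 2 gives $\operatorname{Var}\langle\bar w,\tilde S\rangle\le C\|w\|^2/(nmg)$, and the variance bound in (A.1) follows. ∎

#### Proof of Lemma 6

**Step 1: Assumptions 2 and 3.** We have $|x_e^*|\le\beta_0+2L\tau\le3cg$, so $\chi(x_e^*/g)=1$. Let $\bar\varsigma_e=0$ under $\mathrm H_0$ and $\bar\varsigma_e=\sigma_i\sigma_j$ under $\mathrm H_1$. Under $\mathrm H_1$, the cosine in $\varphi_e(x_e^*)$ equals $\sigma_i\sigma_j$. Under both hypotheses, therefore,
$$\bar\varsigma_e\varphi_e(x_e^*)=y_e^*.\tag{A.12}$$

Direct calculation gives
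$$f_e(v)=\frac{3}{16R^2}\big\{v+(b_i+b_j)\chi(v/g)+\iota\bar\varsigma_e\varphi_e(v)\big\},\qquad q_e=\frac1{8R},\qquad\psi_e=\frac{\bar\varsigma_e\varphi_e}{8R}.$$
By (A.12), $f_e(x_e^*)=0$.

For $l\le\ell+1$, the $l$th derivatives of $\varphi_e$ and $(b_i+b_j)\chi(\cdot/g)$ are bounded by $Cc\tau^{k-l}$ and $Ccg^{k-l}$, respectively. Both functions thus have Hölder norm of order $k$, and Lipschitz constant, at most $Cc$. For small $c$, the expression in braces has slope at least $1/2$. This verifies parts (2) and (3) of Assumption 3 for large $C_0$. Parts (1) and (4) and the parameter bounds in Assumption 2 follow directly from the construction.

**Step 2: Assumption 1.** Fix $V_e=v>x_e^*$. The case $v<x_e^*$ follows by exchanging the periods. Let $\pi_{10}$ and $\pi_{01}$ be the probabilities of $(d_{e1},d_{e2})=(1,0)$ and $(0,1)$. Step 1 gives $\pi_{10}-\pi_{01}\ge3\rho(v-x_e^*)/(16R)$.

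Let $G$ be the sub-probability law of $\Delta Y_e-y_e^*$ on $\{\bar d_e=1\}$, and let a superscript minus denote reflection about zero. Put $G_s=\min(G,G^-)$ and $G_a=G-G_s$, and let $\pi_a$ be the mass of $G_a$. Under $\mathrm H_0$, $\pi_a=0$. Under $\mathrm H_1$, $G=\frac\rho4\mathcal N(\lambda,1)$, where $|\lambda|\le Cc(v-x_e^*)$ by (A.12). Thus, for small $c$,
$$\pi_a\le\rho|\lambda|/4\le\pi_{10}-\pi_{01}.$$

Set $B_e=0$ and let $\bar\eta_1>\bar\eta_2$ be the two link indices. Choose points $\mathrm{lo}\le\bar\eta_2<\mathrm{mid}\le\bar\eta_1<\mathrm{hi}$. Set $\epsilon_{e1}=-\epsilon_{e2}=\Delta\epsilon_e/2$ and use the following law.

| $(\eta_{e1},\eta_{e2})$ | Sub-probability law of $\Delta\epsilon_e$ | $(d_{e1},d_{e2})$ |
|---|---|---|
| (lo, lo) | $G_s$ | (1,1) |
| (mid, lo) | $G_a$ | (1,1) |
| (lo, mid) | $G_a^-$ | (1,0) |
| (lo, hi) | mass $\pi_{01}$ at zero | (1,0) |
| (hi, lo) | mass $\pi_{01}$ at zero | (0,1) |
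| (mid, mid) | mass $\pi_{10}-\pi_{01}-\pi_a$ at zero | (1,0) |
| (hi, hi) | mass $1-\rho$ at zero | (0,0) |

This law is exchangeable across periods and generates the required reduced data. It does not involve $A_e$. ∎

#### Proof of Lemma 7

Revealing the types can only increase the distance. Let $\mathcal S$ record which dyads have a node type ($i$ or $j$), together with their types and their values of $(V_e,D_e)$. The joint law of $(b,\mathcal S)$ is the same under both hypotheses.

**Step 1: conditioning on $\mathcal S$.** Relative to $b=0$, the likelihood of $\mathcal S$ is $\prod_i\prod_{j\ne i}(1+b_iU_{ij})$, where
$$U_{ij}=\mathbf 1\{ij\text{ has type }i\}\frac{3D_{ij}\chi(V_{ij}/g)}{2R+D_{ij}V_{ij}}.$$
The $b_i$ are therefore independent given $\mathcal S$. Put $t_i=E[\sigma_i\mid\mathcal S]$.

Given $(b,\mathcal S)$, the other dyads are independent, and their law under $\mathrm H_0$ does not depend on $b$. For each of them, the likelihood ratio of $\mathrm H_1$ to $\mathrm H_0$ is $1+\sigma_i\sigma_jT_e$, where
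$$T_e=\mathbf 1\{\text{link type}\}\frac{3\iota D_e\varphi_e(V_e)}{2R+D_eV_e}+\mathbf 1\{\text{outcome type}\}\tanh(\varphi_e(V_e)\Delta Y_e).$$
Under $\mathrm H_0$, $T_e$ has mean zero and second moment $\alpha_e\le\alpha:=C\rho g\beta_0^2$.

Let $\sigma$ and $\tilde\sigma$ be independent draws from the posterior given $\mathcal S$, and put $\xi_i=\sigma_i\tilde\sigma_i$. The conditional chi-square divergence $\mathcal D$ satisfies
$$1+\mathcal D=E\Big[\prod_e(1+\alpha_e\xi_i\xi_j)\,\Big|\,\mathcal S\Big],$$
where the product runs over the dyads without a node type.

The $\xi_i$ are conditionally independent signs with means $t_i^2\ge0$. The right side is thus a polynomial in the $\alpha_e$ with nonnegative coefficients. Raising every $\alpha_e$ to $\alpha$ and including all dyads gives
$$1+\mathcal D\le E\Big[\prod_{i<j}(1+\alpha\xi_i\xi_j)\,\Big|\,\mathcal S\Big]\le E\Big[\exp\Big\{\frac\alpha2\Big(\sum_i\xi_i\Big)^2\Big\}\,\Big|\,\mathcal S\Big].\tag{A.13}$$
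The total variation distance is at most $E\min\{1,\sqrt{\mathcal D}\}$.

In setting (I), $\alpha n^2\le Cc^2nm\tau^{2k+1}=Cc^2$. The claim follows from (A.13) for small $c$.

**Step 2: the parities are hidden in setting (II).** Let $E_0$ denote expectation when $b=0$, and let $E_b$ denote expectation over the prior. Under $E_0$ and for fixed $i$, the $U_{ij}$ are independent and centered, with a common variance $\mathsf u\le C\rho g_0$. The marginal density of $(U_{ij})_j$ relative to this law is $E_b\prod_j(1+b_iU_{ij})$. Bayes' formula and the Cauchy–Schwarz inequality give
$$(E|t_i|)^2\le E_0\Big(E_b\,\sigma_i\prod_j(1+b_iU_{ij})\Big)^2=\sum_{r\ge0}\binom{n-1}{r}\mathsf u^r(E_b\,\sigma_ib_i^r)^2.$$

For $r<L$,
$$E_b\,\sigma_ib_i^r=\tau^r2^{-L}\sum_{l=0}^L(-1)^l\binom Ll\,l^r=0.$$
For $r\ge L$, use $|b_i|\le L\tau=c\delta$. For small $c$,
$$n\mathsf u(c\delta)^2\le Cc^2\log n\le L\exp(-3).$$
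Since $r!\ge r^r\exp(-r)$, the sum is at most $\sum_{r\ge L}\exp(-2r)\le2n^{-2}$. Hence $E\sum_it_i^2\le\sum_iE|t_i|\le2$.

**Step 3: conclusion.** By Hoeffding's lemma, $\Xi=\sum_i(\xi_i-t_i^2)$ satisfies $E[\exp(s\Xi)\mid\mathcal S]\le\exp(ns^2/2)$ for all real $s$. Integrating over $s\sim\mathcal N(0,2\alpha)$ gives $E[\exp(\alpha\Xi^2)\mid\mathcal S]\le(1-2n\alpha)^{-1/2}$ when $2n\alpha<1$. By (A.13),
$$1+\mathcal D\le(1-2n\alpha)^{-1/2}\exp\Big\{\alpha\Big(\sum_it_i^2\Big)^2\Big\}.$$
Finally, $\beta_0\le\delta/L$, so $n\alpha\le Cmg_0\delta^2/L^2\le C/\log n$. Together with Step 2, this shows that $\mathcal D\to_p0$. The total variation distance therefore tends to zero. ∎
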